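\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ui}[1]{{\left|\kern-0.25ex\left|\kern-0.25ex\left|#1\right|\kern-0.25ex\right|\kern-0.25ex\right|}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\def\vtheta{{\bm{\theta}}}\def\vx{{\bm{x}}}\def\vs{{\bm{s}}}\def\vg{{\bm{g}}}
\def\mA{{\bm{A}}}\def\mB{{\bm{B}}}\def\mC{{\bm{C}}}\def\mD{{\bm{D}}}
\def\mE{{\bm{E}}}\def\mF{{\bm{F}}}\def\mG{{\bm{G}}}\def\mH{{\bm{H}}}
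\def\mI{{\bm{I}}}\def\mJ{{\bm{J}}}\def\mM{{\bm{M}}}\def\mN{{\bm{N}}}
\def\mP{{\bm{P}}}\def\mQ{{\bm{Q}}}\def\mR{{\bm{R}}}\def\mS{{\bm{S}}}
\def\mT{{\bm{T}}}\def\mU{{\bm{U}}}\def\mV{{\bm{V}}}\def\mW{{\bm{W}}}
\def\mX{{\bm{X}}}\def\mY{{\bm{Y}}}\def\mZ{{\bm{Z}}}\def\mGamma{{\bm{\Gamma}}}

\begin{document}

\title{A Sharp Neural Feature Ansatz for Deep Networks\\ with Unbalanced Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Neural Feature Ansatz (NFA) predicts that the first-layer Gram matrix of a trained network is proportional to a power of its average gradient outer product (AGOP).
For linear networks with $L$ layers, Tansley, Massart and Cartis (2025) proved it with exponent $1/L$ when the layers are balanced. For unbalanced layers under gradient flow with weight decay $\lambda$, they bounded the error by $\mathcal{O}(e^{-2\lambda t/L})$.
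We prove that, for arbitrary weights and in every unitarily invariant norm, the error is at most the sum of the norms of the layer imbalances.
The constant $1$ is optimal, and no assumption is made on the widths, ranks or sizes of the weight matrices.
The error under gradient flow is therefore at most $e^{-2\lambda t}$ times the initial imbalance, for all $t\ge0$ and $\lambda\ge0$. This rate is $L$ times the previous one, and it is exact for every loss on an open set of initializations.
The same inequality gives the NFA, with explicit error, for stochastic gradient descent with momentum and at approximate stationary points.
It also gives the NFA with exponent $1/(2L)$ for nonlinear networks with a fixed quadratic head and whitened inputs.
\end{abstract}

\section{Introduction}

A theory of feature learning should say which directions of the input a trained network amplifies, and by how much. The Neural Feature Ansatz (NFA) of \citet{radhakrishnan2024} offers an answer in terms of the learned function alone: the Gram matrix $\mW_1^\top\mW_1$ of the first layer should be proportional to a power of the average gradient outer product (AGOP) $\mA_f$. The ansatz agrees with experiments on many architectures, but there are nonlinear networks for which it fails \citep{boix2025,tansley2025}. One would like to know when it holds and how large its error can be.

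For linear networks, \citet{radhakrishnan2024} treated two balanced layers, and \citet{tansley2025} treated every depth $L$. The latter paper shows that $\mW_1^\top\mW_1=\mA_f^{1/L}$ along gradient flow from a balanced initialization (their Theorem~3.1). For other initializations and weight decay $\lambda>0$, its Theorem~3.2 and Corollary~3.1 give
\begin{equation}\label{eq:old}
\|\mA_{f,t}-(\mW_{1,t}^\top\mW_{1,t})^L\|_F=\mathcal{O}(e^{-2\lambda t}),
\qquad
\|\mA_{f,t}^{1/L}-\mW_{1,t}^\top\mW_{1,t}\|_F=\mathcal{O}(e^{-2\lambda t/L}).
\end{equation}
The first estimate is a telescoping bound, of the kind used for approximately balanced networks by \citet{arora2019}. The second concerns the NFA itself and is, to our knowledge, the best available bound on its error. Its rate deteriorates with depth, and the constant in its proof grows with the input dimension and with $1/\lambda$. The loss of a factor $L$ in the rate comes from the $L$th root, which is only H\"older continuous at singular matrices. Singular matrices are the case of interest, since linear layers trained with weight decay favor low rank \citep{parkinson2025}.

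In this work we remove these losses. Our main result (Theorem~\ref{thm:main}) implies that all linear networks satisfy
\begin{equation}\label{eq:intro}
\ui{\mW_1^\top\mW_1-\mA_f^{1/L}}\;\le\;\sum_{l=1}^{L-1}\ui{\mW_l\mW_l^\top-\mW_{l+1}^\top\mW_{l+1}}
\end{equation}
in every unitarily invariant norm. The theorem also bounds the positive and negative parts of the error separately, with an optimal coefficient for each layer. For gradient flow we obtain the exact rate $e^{-2\lambda t}$ with the best constant, and a bound that stays valid without weight decay. Since \eqref{eq:intro} does not refer to a trajectory, it also applies to stochastic gradient descent (SGD) with momentum, which \citet{tansley2025} studied only numerically. We end with two results on the AGOP of nonlinear networks.

Other recent work draws different conclusions from the layer imbalances. \citet{min2023} and \citet{almamun2026} use them to bound the speed of training. \citet{nystrom2026} studies their contribution to the commutator of the AGOP with the Gram matrix, whose vanishing is weaker than the NFA. \citet{boix2025} replace the NFA by an identity valid at critical points. Our proof deforms the weights while keeping their product fixed. The geometry of such deformations, including the linearization of the imbalances, was developed by \citet{lindsey2025}. We combine it with a maximum principle, similar in spirit to the monotonicity of flows on quiver representations in \citet{haiden2023}, and with two trace estimates.

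\paragraph{Notation:} The weights are $\vtheta=(\mW_1,\dots,\mW_L)$ with $\mW_l\in\R^{d_l\times d_{l-1}}$, and $\|\vtheta\|^2=\sum_l\|\mW_l\|_F^2$. We write $\mW_{j:i}=\mW_j\cdots\mW_i$, which is the identity if $j<i$, and $\mP=\mW_{L:1}$. A subscript $t$ denotes the value at time $t$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\mu_i(\cdot)$ are listed in decreasing order, and $\preceq$ is the positive semidefinite order. A symmetric matrix has the unique decomposition $\mX=\mX^+-\mX^-$ with $\mX^\pm\succeq0$ and $\mX^+\mX^-=0$.

\section{Preliminaries}

\paragraph{The AGOP and the NFA.}
For a function $f$ with Jacobian $\mJ_f$ and inputs $\vx_1,\dots,\vx_N$, the AGOP is
\[
\mA_f=\frac1N\sum_{i=1}^N\mJ_f(\vx_i)^\top\mJ_f(\vx_i).
\]
The NFA with exponent $\alpha$ is the relation $\mW_1^\top\mW_1\propto\mA_f^\alpha$. Experiments usually test it with the cosine similarity $\cos(\mX,\mY)=\Tr(\mX^\top\mY)/(\|\mX\|_F\|\mY\|_F)$.

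\paragraph{Unitarily invariant norms.}
Let $n=\max_l d_l$. Throughout, $\ui{\cdot}$ is any norm on $\R^{n\times n}$ that depends only on the singular values, scaled so that $\ui{\diag(1,0,\dots,0)}=1$. Smaller matrices are padded with zeros. Every such norm lies between $\|\cdot\|_2$ and $\|\cdot\|_*$. The Ky Fan norms are $\|\mX\|_{(k)}=\sum_{i\le k}\sigma_i(\mX)$, and we set $\|\mX\|_{(0)}=0$. For symmetric $\mX$,
\begin{equation}\label{eq:split}
\|\mX\|_{(k)}=\max_{i+j=k}\left(\|\mX^+\|_{(i)}+\|\mX^-\|_{(j)}\right).
\end{equation}
We use three classical facts, all found in \citet{bhatia1997}.
\begin{enumerate}
\item (Weyl) If $\mX\preceq\mY$, then $\mu_i(\mX)\le\mu_i(\mY)$ for all $i$.
\item (Fan) If $\|\mX\|_{(k)}\le\|\mY\|_{(k)}$ for all $k$, then $\ui{\mX}\le\ui{\mY}$.
\item (Horn) For $r>0$, $\sum_i\sigma_i(\mW_L\cdots\mW_1)^r\le\sum_i\prod_l\sigma_i(\mW_l)^r$.
\end{enumerate}

\section{The NFA for deep linear networks}\label{sec:linear}

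In this section $f(\vx)=\mW_L\cdots\mW_1\vx$ with $L\ge2$, so that $\mA_f=\mP^\top\mP$. We first bound the error of the NFA at arbitrary weights, and then apply the bound to training.

\begin{definition}[Imbalances and NFA error]
The imbalances and the NFA error of $\vtheta$ are the symmetric matrices
\[
\mC_l=\mW_l\mW_l^\top-\mW_{l+1}^\top\mW_{l+1}\quad(1\le l<L),
\qquad
\mR=\mW_1^\top\mW_1-(\mP^\top\mP)^{1/L}.
\]
\end{definition}

\begin{theorem}[Sharp NFA for deep linear networks]\label{thm:main}
For all widths, all weights and all $1\le k\le n$,
\begin{align}
\|\mR^+\|_{(k)}&\le\sum_{l=1}^{L-1}\|\mC_l^+\|_{(k)},\label{eq:plus}\\
\|\mR^-\|_{(k)}&\le\sum_{l=1}^{L-1}\Big(1-\frac lL\Big)\|\mC_l^-\|_{(k)}.\label{eq:minus}
\end{align}
Consequently, in every unitarily invariant norm,
\begin{equation}\label{eq:main}
\ui{\mR}\le\sum_{l=1}^{L-1}\ui{\mC_l}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It avoids perturbing a matrix root by moving the weights with $\mP$ held fixed, so that $\mA_f^{1/L}$ does not change. We show that the imbalances can be steered in this way. Raising them in the semidefinite order raises $\mW_1^\top\mW_1$, and the gain in trace is at most the total trace added to the imbalances. Two such moves lead to a network whose imbalances are multiples of the identity, where $\mR$ can be computed.

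None of the coefficients in Theorem~\ref{thm:main} can be lowered, even for prescribed imbalances. The following is proved in Appendix~\ref{app:sharp}.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $\mC_1,\dots,\mC_{L-1}$ be symmetric $n\times n$ matrices. Suppose there is $q\in\{0,\dots,n\}$ such that, for all $l$, $\mu_i(\mC_l)\ge0$ when $i\le q$ and $\mu_i(\mC_l)\le0$ when $i>q$. Then there is a sequence of networks with exactly these imbalances along which, for every $k$, \eqref{eq:plus} is an equality and the left side of \eqref{eq:minus} converges to the right side.
\end{proposition}

\textbf{Remark:} Take $\mW_1=\mH^{1/2}$ and $\mW_2=\dots=\mW_{p+1}=\mB^{1/2}$ with $\mH,\mB\succeq0$. Then \eqref{eq:main} reads
\[
\ui{\mH-(\mH^{1/2}\mB^p\mH^{1/2})^{1/(p+1)}}\le\ui{\mH-\mB}.
\]
When $\mH\succeq\mB$, \eqref{eq:minus} says that the matrix on the left is positive semidefinite. This sign statement is a case of the inequality of \citet{furuta1987}. Theorem~\ref{thm:main} is a quantitative form of that case which needs no ordering.

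\subsection{Gradient flow from an arbitrary initialization}

We allow any loss $\cL$ that depends on $\vtheta$ only through $\mP$. It may change over time, for instance through minibatches or other trainable parameters. By the chain rule its gradient $\vg=(\mZ_1,\dots,\mZ_L)$ at $\vtheta$ has the form
\begin{equation}\label{eq:grad}
\mZ_l=\mW_{L:l+1}^\top\,\mGamma\,\mW_{l-1:1}^\top\qquad\text{for some matrix }\mGamma,
\end{equation}
and this is all we assume. Put $\sym\mX=(\mX+\mX^\top)/2$, and define symmetric bilinear maps
\[
\mQ_l(\vtheta,\vtheta')=\sym\big(\mW_l'\mW_l^\top-\mW_{l+1}^\top\mW_{l+1}'\big).
\]
They satisfy
\begin{equation}\label{eq:Q}
\mQ_l(\vtheta,\vtheta)=\mC_l,\qquad
\mQ_l(\vtheta,\vg)=0,\qquad
\sum_{l=1}^{L-1}\|\mQ_l(\vtheta,\vtheta')\|_*\le2\|\vtheta\|\,\|\vtheta'\|.
\end{equation}
The second relation holds because \eqref{eq:grad} gives $\mZ_l\mW_l^\top=\mW_{l+1}^\top\mZ_{l+1}$. The third follows from $\|\mX\mY\|_*\le\|\mX\|_F\|\mY\|_F$ and the Cauchy--Schwarz inequality.

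Gradient flow with weight decay $\lambda\ge0$ is
\begin{equation}\label{eq:flow}
\dot\vtheta_t=-\vg_t-\lambda\vtheta_t .
\end{equation}
By \eqref{eq:Q}, $\dot\mC_l=2\mQ_l(\vtheta,\dot\vtheta)=-2\lambda\mC_l$. This is the following known law.

\begin{lemma}[\citealp{arora2018,kobayashi2024}]\label{lem:decay}
Along \eqref{eq:flow}, $\mC_{l,t}=e^{-2\lambda t}\mC_{l,0}$.
\end{lemma}

\begin{theorem}[Exact rate of the NFA]\label{thm:flow}
Let $\vtheta_t$ follow \eqref{eq:flow} with $\lambda\ge0$, from any initialization. Then for all $t\ge0$,
\begin{equation}\label{eq:upper}
\ui{\mW_{1,t}^\top\mW_{1,t}-\mA_{f,t}^{1/L}}\le e^{-2\lambda t}\sum_{l=1}^{L-1}\ui{\mC_{l,0}}.
\end{equation}
There are unbalanced trajectories with equality for all $t$ and all norms. Moreover, for every loss,
\begin{equation}\label{eq:lower}
\big\|\mW_{1,t}^\top\mW_{1,t}-\mA_{f,t}^{1/L}\big\|_*\ge e^{-2\lambda t}\Big(\|\mW_{1,0}\|_F^2-\frac1L\sum_{l=1}^L\|\mW_{l,0}\|_F^2\Big).
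\end{equation}
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:main} combined with Lemma~\ref{lem:decay}. For equality, take $\cL=\frac12\|\mP\|_F^2$ and $\mW_{l,0}=\sqrt{L-l}\,\mC^{1/2}$ with $0\ne\mC\succeq0$. Since $\mW_{L,0}=0$, the solution is $\vtheta_t=e^{-\lambda t}\vtheta_0$. Here $\mC_{l,0}=\mC$ for all $l$, and $\mR_t=(L-1)e^{-2\lambda t}\mC$.

For the lower bound, Horn's inequality with $r=2/L$ and the arithmetic--geometric mean inequality give $\Tr\mA_f^{1/L}\le\frac1L\sum_l\|\mW_l\|_F^2$. As $\Tr\mC_l=\|\mW_l\|_F^2-\|\mW_{l+1}\|_F^2$, it follows that
\[
\|\mR\|_*\ge\Tr\mR\ge\|\mW_1\|_F^2-\frac1L\sum_{l=1}^L\|\mW_l\|_F^2=\sum_{l=1}^{L-1}\Big(1-\frac lL\Big)\Tr\mC_l .
\]
By Lemma~\ref{lem:decay}, the last expression is $e^{-2\lambda t}$ times its initial value.
\end{proof}

With $c_{\max}=\max_l\|\mC_{l,0}\|_F$, the second estimate in \eqref{eq:old} improves to
\[
\|\mA_{f,t}^{1/L}-\mW_{1,t}^\top\mW_{1,t}\|_F\le(L-1)\,c_{\max}\,e^{-2\lambda t}.
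\]
An error of at most $\varepsilon$ is thus guaranteed from time $\frac1{2\lambda}\log\frac{(L-1)c_{\max}}{\varepsilon}$ on. This time is logarithmic in the depth, whereas the time given by \eqref{eq:old} is linear in it. By \eqref{eq:lower}, the error is of exact order $e^{-2\lambda t}$ whenever the first layer starts with above-average squared norm. The balanced case is $c_{\max}=0$. For bounded weights the first estimate in \eqref{eq:old} also follows, because the identity $\mX^L-\mY^L=\sum_{j=0}^{L-1}\mX^j(\mX-\mY)\mY^{L-1-j}$ gives
\[
\ui{\mA_f-(\mW_1^\top\mW_1)^L}\le L\max_l\|\mW_l\|_2^{2L-2}\,\ui{\mR}.
\]

\begin{corollary}[Alignment, with or without weight decay]\label{cor:cos}
In the setting of Theorem~\ref{thm:flow}, if $\mP_t\ne0$ then
\[
1-\cos\big(\mW_{1,t}^\top\mW_{1,t},\,\mA_{f,t}^{1/L}\big)\le\frac{(L-1)^2c_{\max}^2\,e^{-4\lambda t}}{\|\mP_t\|_2^{4/L}}.
\]
\end{corollary}

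\begin{proof}
For nonzero $\mX,\mY\succeq0$ the cosine lies in $[0,1]$, so
\[
1-\cos(\mX,\mY)\le1-\cos^2(\mX,\mY)=\min_{c\in\R}\frac{\|\mY-c\mX\|_F^2}{\|\mY\|_F^2}\le\frac{\|\mY-\mX\|_F^2}{\|\mY\|_2^2}.
\]
Take $\mY=\mA_{f,t}^{1/L}$, whose spectral norm is $\|\mP_t\|_2^{2/L}$, and use \eqref{eq:upper}.
\end{proof}

\textbf{Remark:} If a logistic or cross-entropy loss tends to zero, then $\|\mP_t\|_2\to\infty$. The cosine then tends to $1$ from any initialization, even for $\lambda=0$. For one output, asymptotic alignment of the layers is due to \citet{ji2019}. Corollary~\ref{cor:cos} gives an explicit rate for the NFA with any number of outputs.

\subsection{Removing the gradient flow assumption}

SGD with step size $\eta>0$, momentum $\beta\in[0,1)$ and weight decay $\lambda\ge0$ is the iteration
\begin{equation}\label{eq:sgd}
\vtheta_{t+1}=\vtheta_t+\vs_t,\qquad \vs_t=\beta\vs_{t-1}-\eta(\vg_t+\lambda\vtheta_t),\qquad \vs_{-1}=0,
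\end{equation}
where $\vg_t$ has the form \eqref{eq:grad} at $\vtheta_t$. The effect of momentum, weight decay and finite steps on the conserved quantities of gradient flow was analyzed by \citet{kunin2021}. An exact recursion of the same kind for $\mC_{l,t}$, combined with Theorem~\ref{thm:main}, gives the next result. Its proof is in Appendix~\ref{app:sgd}.

\begin{theorem}[NFA for SGD with momentum]\label{thm:sgd}
Suppose $12\eta\lambda\le(1-\beta)^2$, and let $\gamma=2\eta\lambda/(1-\beta)$. Every trajectory of \eqref{eq:sgd} satisfies
\begin{equation}\label{eq:sgdbound}
\ui{\mR_t}\le\frac32(1-\gamma)^t\sum_{l=1}^{L-1}\ui{\mC_{l,0}}+\frac8{1-\beta}\sum_{j=0}^{t-1}(1-\gamma)^{t-j}\|\vs_j\|^2 .
\end{equation}
If $\lambda>0$ and $\vs_t\to0$, then $\mR_t\to0$. If $\lambda>0$, $\vtheta_0$ is fixed and $\E\|\vg_j+\lambda\vtheta_j\|^2\le\nu^2$ for all $j<t$, then
\begin{equation}\label{eq:sgdmean}
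\E\ui{\mR_t}\le\frac32\,e^{-2\eta\lambda t/(1-\beta)}\sum_{l=1}^{L-1}\ui{\mC_{l,0}}+\frac{4\eta\nu^2}{\lambda(1-\beta)^2}.
\end{equation}
\end{theorem}

Momentum multiplies the rate in this bound by $1/(1-\beta)$, in agreement with the faster alignment that \citet{tansley2025} observed when using it. For other optimizers, such as Adam with an $\ell_2$ penalty, the error can be bounded from the current gradient alone.

\begin{corollary}[NFA at approximate stationary points]
Let $\lambda>0$ and $\cL_\lambda=\cL+\frac\lambda2\|\vtheta\|^2$, where $\cL$ is a differentiable function of $\mP$. At every $\vtheta$,
\[
\|\mR\|_*\le\frac2\lambda\,\|\vtheta\|\,\|\nabla\cL_\lambda(\vtheta)\|.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:Q}, $\lambda\mC_l=\mQ_l(\vtheta,\nabla\cL_\lambda(\vtheta))$. Apply \eqref{eq:main} and the inequality in \eqref{eq:Q}.
\end{proof}

\section{The NFA for nonlinear networks}

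We now let $f(\vx)=h(\mW_L\cdots\mW_1\vx)$, where the head $h$ is any network that is differentiable at the points $\mP\vx_i$. This includes the architecture with a ReLU head used by \citet{parkinson2025} and \citet{tansley2025}. The gradient in $\vtheta$ still has the form \eqref{eq:grad}, so the bounds of Section~\ref{sec:linear} on $\mR$ remain true. However, the AGOP of $f$ is now $\mA_f=\mP^\top\mM\mP$, where $\mM$ is the AGOP of $h$ at the points $\mP\vx_i$. The results below concern this matrix.

Let $\mA_f^{(L)}=\mW_L^\top\mM\mW_L$ be the AGOP with respect to the input of layer $L$. An approximate NFA at that layer passes to the first layer, with a new exponent and with no amplification of its error.

\begin{theorem}[Propagation of the NFA]\label{thm:transfer}
For every head, every integer $p\ge1$ and every $c>0$,
\[
\ui{\mW_1^\top\mW_1-(c\mA_f)^{1/(L-1+p)}}\le\ui{\mW_L^\top\mW_L-\big(c\mA_f^{(L)}\big)^{1/p}}+\sum_{l=1}^{L-1}\ui{\mC_l}.
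\]
Along \eqref{eq:flow}, the last sum is $e^{-2\lambda t}$ times its initial value.
\end{theorem}

\begin{proof}
Let $\mV=(c\mA_f^{(L)})^{1/(2p)}$. Consider the linear network with layers $\mW_1,\dots,\mW_{L-1}$ followed by $p$ copies of $\mV$. Its AGOP is $\mW_{L-1:1}^\top\mV^{2p}\mW_{L-1:1}=c\mA_f$. Its imbalances are $\mC_1,\dots,\mC_{L-2}$, then $\mC_{L-1}+(\mW_L^\top\mW_L-\mV^2)$, then $p-1$ zeros. Apply \eqref{eq:main} to this network, and then the triangle inequality. The last claim is Lemma~\ref{lem:decay}.
\end{proof}

For a general head, the first term on the right need not be small. For a fixed quadratic head we can prove the NFA outright, whatever the labels and the initialization. Let $\mD$ be a fixed symmetric matrix with $\mD^2=\mI$, and let
\begin{equation}\label{eq:quad}
f(\vx)=(\mP\vx)^\top\mD\,(\mP\vx).
\end{equation}
A diagonal $\mD$ gives a layer of quadratic activations with fixed output weights $\pm1$.

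\begin{theorem}[NFA for a quadratic head]\label{thm:quad}
Let $L\ge1$, let $f$ be given by \eqref{eq:quad}, and suppose that $\frac1N\sum_i\vx_i\vx_i^\top=\mI$. Let $\vtheta_t$ follow \eqref{eq:flow} for $\cL=\frac1N\sum_i\ell_i(f(\vx_i))$, with any differentiable functions $\ell_i$. Put $\mB=\mW_L\mW_L^\top-\mD\mW_L\mW_L^\top\mD$. Then for all $t\ge0$,
\[
\ui{\mW_{1,t}^\top\mW_{1,t}-\big(\tfrac14\mA_{f,t}\big)^{1/(2L)}}\le e^{-2\lambda t}\Big(\ui{\mB_0}+2\sum_{l=1}^{L-1}\ui{\mC_{l,0}}\Big).
\]
\end{theorem}

\begin{proof}
We have $\nabla f(\vx)=2\mP^\top\mD\mP\vx$, and hence $\frac14\mA_f=(\mP^\top\mD\mP)^2$. This is the AGOP of the linear network with the $2L$ layers
\[
\mW_1,\ \dots,\ \mW_L,\ \mW_L^\top\mD,\ \mW_{L-1}^\top,\ \dots,\ \mW_1^\top .
\]
Its imbalances are $\mC_1,\dots,\mC_{L-1},\mB,-\mC_{L-1},\dots,-\mC_1$. By \eqref{eq:main} and Lemma~\ref{lem:decay}, it remains to show that $\dot\mB=-2\lambda\mB$.

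The gradient in $\mW_L$ satisfies $\mZ_L\mW_L^\top=\mD\mT$, where $\mT=\frac2N\sum_i\ell_i'(f(\vx_i))\,\mP\vx_i\vx_i^\top\mP^\top$ is symmetric. Therefore
\[
\frac{d}{dt}\mW_L\mW_L^\top=-(\mD\mT+\mT\mD)-2\lambda\mW_L\mW_L^\top .
\]
The matrix $\mD\mT+\mT\mD$ is unchanged by conjugation with $\mD$, so it cancels from $\dot\mB$.
\end{proof}

\textbf{Remark:} The quadratic counterexample of \citet{boix2025} has strongly anisotropic inputs and trained output weights, so it lies outside the scope of Theorem~\ref{thm:quad}.

\section{Conclusion}

The error of the NFA in a deep linear network is at most the total imbalance of its layers, in every unitarily invariant norm, and this bound is optimal. Under weight decay the error therefore vanishes at the rate $e^{-2\lambda t}$ at every depth. The same inequality covers training without weight decay, SGD with momentum, and networks with a fixed quadratic head. For a general head, Theorem~\ref{thm:transfer} bounds the error at the first layer by the error at the layer next to the nonlinearity, up to the imbalances. When that remaining error is small for a ReLU head is left open.

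\appendix

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on three lemmas about the open set $\Omega$ of $L$-tuples of invertible $n\times n$ matrices. We abbreviate
\[
\mG_l=\mW_l^\top\mW_l,\qquad \mH_l=\mW_l\mW_l^\top,\qquad \omega_l=1-\frac lL,
\]
so that $\mC_l=\mH_l-\mG_{l+1}$. Sums over $l$ run from $1$ to $L-1$ unless stated otherwise.

Let $\mathcal{S}$ be the space of tuples $\mX=(\mX_1,\dots,\mX_{L-1})$ of symmetric $n\times n$ matrices, with inner product $\langle\mX,\mY\rangle=\sum_l\Tr(\mX_l\mY_l)$. We always set $\mX_0=\mX_L=0$. The relation $\mX\succeq0$ and the parts $\mX^\pm$ are understood componentwise. For $\vtheta\in\Omega$, let $\mS_l=\mH_l+\mG_{l+1}$ and define $\cK=\cK_\vtheta:\mathcal{S}\to\mathcal{S}$ by
\begin{equation}\label{eq:K}
(\cK\mX)_l=\mS_l\mX_l+\mX_l\mS_l-2\mW_l\mX_{l-1}\mW_l^\top-2\mW_{l+1}^\top\mX_{l+1}\mW_{l+1}.
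\end{equation}
This is the symmetrization of the block tridiagonal operator in \citet[Section~2]{lindsey2025}.

\begin{lemma}[Maximum principle]\label{lem:max}
For $\vtheta\in\Omega$, the map $\cK$ is invertible. If $\mE\succeq0$ and $\mX=\cK^{-1}\mE$, then $\mX\succeq0$ and
\begin{equation}\label{eq:tr1}
2\Tr(\mX_1\mH_1)\le\sum_l\Tr\mE_l .
\end{equation}
If in addition $\mC_l\preceq0$ for all $l$, then
\begin{equation}\label{eq:tr2}
2\Tr(\mX_1\mH_1)\le\sum_l\omega_l\Tr\mE_l .
\end{equation}
\end{lemma}

\begin{proof}
For $\mY\in\mathcal{S}$ and $1\le l\le L$,
\[
\|\mY_l\mW_l-\mW_l\mY_{l-1}\|_F^2=\Tr(\mY_l^2\mH_l)+\Tr(\mY_{l-1}^2\mG_l)-2\Tr(\mY_l\mW_l\mY_{l-1}\mW_l^\top).
\]
Summing over $l$ and comparing with \eqref{eq:K} gives
\[
\langle\mY,\cK\mY\rangle=2\sum_{l=1}^L\|\mY_l\mW_l-\mW_l\mY_{l-1}\|_F^2 .
\]
If this vanishes, then $\mY_l=\mW_l\mY_{l-1}\mW_l^{-1}$ for all $l$, and $\mY_0=0$ forces $\mY=0$. Thus $\langle\mY,\cK\mY\rangle>0$ for $\mY\ne0$, and $\cK$ is invertible.

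Now let $\cK\mX=\mE\succeq0$. In $\langle\mX^-,\cK\mX^+\rangle$, the terms containing $\mS_l$ vanish because $\mX_l^+\mX_l^-=\mX_l^-\mX_l^+=0$. Each other term is $-2$ times the trace of a product of two positive semidefinite matrices. Hence $\langle\mX^-,\cK\mX^+\rangle\le0$, and
\[
\langle\mX^-,\cK\mX^-\rangle=\langle\mX^-,\cK\mX^+\rangle-\langle\mX^-,\mE\rangle\le0 .
\]
It follows that $\mX^-=0$.

Taking traces in \eqref{eq:K},
\[
\tfrac12\Tr\mE_l=\Tr(\mX_l\mH_l)+\Tr(\mX_l\mG_{l+1})-\Tr(\mX_{l-1}\mG_l)-\Tr(\mX_{l+1}\mH_{l+1}).
\]
So for any numbers $w_0,\dots,w_L$ with $w_0=1$ and $w_L=0$,
\[
\tfrac12\sum_lw_l\Tr\mE_l=\Tr(\mX_1\mH_1)+\sum_l\Big[(w_l-w_{l-1})\Tr(\mX_l\mH_l)+(w_l-w_{l+1})\Tr(\mX_l\mG_{l+1})\Big].
\]
For $w_1=\dots=w_{L-1}=1$, the last sum is $\Tr(\mX_{L-1}\mG_L)\ge0$, which proves \eqref{eq:tr1}. For $w_l=\omega_l$, it is $-\frac1L\sum_l\Tr(\mX_l\mC_l)$. This is nonnegative when all $\mC_l\preceq0$, which proves \eqref{eq:tr2}.
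\end{proof}

\begin{lemma}[Steering the imbalances]\label{lem:path}
Let $\vtheta\in\Omega$, and let $\mE\in\mathcal{S}$ with $\mE\succeq0$. There is a smooth curve $\vtheta(s)\in\Omega$, defined for all $s\in\R$, with
\[
\vtheta(0)=\vtheta,\qquad\mP(s)=\mP,\qquad\mC_l(s)=\mC_l+s\mE_l .
\]
Along it, $\frac{d}{ds}\mG_1\succeq0$ and $\frac{d}{ds}\Tr\mG_1\le\sum_l\Tr\mE_l$. At every $s$ for which all $\mC_l(s)\preceq0$, we also have $\frac{d}{ds}\Tr\mG_1\le\sum_l\omega_l\Tr\mE_l$.
\end{lemma}

\begin{proof}
Let $\vtheta(s)$ be the maximal solution in $\Omega$, starting at $\vtheta$, of
\[
\frac{d\mW_l}{ds}=\mX_l\mW_l-\mW_l\mX_{l-1}\quad(1\le l\le L),\qquad \mX=\cK_{\vtheta(s)}^{-1}\mE .
\]
The vector field is smooth on $\Omega$ by Lemma~\ref{lem:max}. The derivative of $\mP$ telescopes to $\mX_L\mP-\mP\mX_0=0$. Next,
\begin{align*}
\frac{d\mH_l}{ds}&=\mX_l\mH_l+\mH_l\mX_l-2\mW_l\mX_{l-1}\mW_l^\top,\\
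\frac{d\mG_{l+1}}{ds}&=2\mW_{l+1}^\top\mX_{l+1}\mW_{l+1}-\mX_l\mG_{l+1}-\mG_{l+1}\mX_l .
\end{align*}
Subtracting gives $\frac{d}{ds}\mC_l=(\cK\mX)_l=\mE_l$. The second formula with $l=0$ gives $\frac{d}{ds}\mG_1=2\mW_1^\top\mX_1\mW_1$, whose trace is $2\Tr(\mX_1\mH_1)$. The claims about $\mG_1$ now follow from Lemma~\ref{lem:max}.

It remains to prove existence for all $s$. For bounded $s$ in the interval of existence, $\|\mW_1(s)\|_F^2=\Tr\mG_1(s)$ is bounded, since its derivative lies in $[0,\sum_l\Tr\mE_l]$. The other layers are then bounded as well, because
\[
\|\mW_{l+1}(s)\|_F^2=\|\mW_l(s)\|_F^2-\Tr(\mC_l+s\mE_l).
\]
The set of tuples with product $\mP$ is closed, and it lies in $\Omega$ because $\mP$ is invertible. The solution therefore stays in a compact subset of $\Omega$ for bounded $s$, so it is defined on all of $\R$.
\end{proof}

Networks whose imbalances are multiples of the identity are a known solvable case; see, for example, \citet{marcotte2026}. We include the computation we need.

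\begin{lemma}[Scalar imbalances]\label{lem:scalar}
Let $\vtheta\in\Omega$ have $\mC_l=c_l\mI$ with $c_l\in\R$ for all $l$. Then
\[
\Big(\sum_l\omega_lc_l\Big)\mI\preceq\mR\preceq\Big(\sum_l\max(c_l,0)\Big)\mI .
\]
\end{lemma}

\begin{proof}
Put $\tau_0=0$ and $\tau_l=c_1+\dots+c_l$. From $\mG_{l+1}=\mH_l-c_l\mI$ we get $\mG_{l+1}\mW_l=\mW_l(\mG_l-c_l\mI)$. By induction,
\[
\mG_{l+1}\mW_{l:1}=\mW_{l:1}(\mG_1-\tau_l\mI)\qquad(0\le l<L).
\]
In particular $\mG_1-\tau_l\mI$ is similar to $\mG_{l+1}$, so its eigenvalues are positive. Multiplying the identity on the left by $\mW_{l:1}^\top$ gives $\mW_{l+1:1}^\top\mW_{l+1:1}=\mW_{l:1}^\top\mW_{l:1}(\mG_1-\tau_l\mI)$, and hence
\[
\mP^\top\mP=\prod_{l=0}^{L-1}(\mG_1-\tau_l\mI).
\]
The eigenvalues of $\mR$ are therefore $g-\prod_{l=0}^{L-1}(g-\tau_l)^{1/L}$, where $g$ ranges over the eigenvalues of $\mG_1$. A geometric mean of positive numbers lies between their minimum and their arithmetic mean. So each eigenvalue of $\mR$ is at most $\max_{0\le l<L}\tau_l\le\sum_l\max(c_l,0)$, and at least $\frac1L\sum_{l=0}^{L-1}\tau_l=\sum_l\omega_lc_l$.
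\end{proof}

We now combine the lemmas. As in the standard variational formula for Ky Fan norms, we cut each imbalance at its $k$th eigenvalue.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pad each $\mW_l$ with zeros to size $n\times n$. This pads $\mR$ and the $\mC_l$ with zeros and leaves their norms unchanged. Both sides of \eqref{eq:plus} and \eqref{eq:minus} are continuous in the weights and $\Omega$ is dense, so we may assume $\vtheta\in\Omega$. Fix $k$. By Weyl's inequality, for symmetric $\mY$, a number $a\ge0$ and $\mN\succeq0$,
\begin{equation}\label{eq:weyl}
\mY\preceq a\mI+\mN\quad\Longrightarrow\quad\|\mY^+\|_{(k)}\le ka+\Tr\mN .
\end{equation}
All networks below have the same product $\mP$, so a change in $\mR$ equals the corresponding change in $\mG_1$.

\emph{The positive part.} Let
\[
c_l=\mu_k(\mC_l^+)\ge0,\qquad\mE_l=(\mC_l-c_l\mI)^+,\qquad\mF_l=(\mC_l-c_l\mI)^- .
\]
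Then $\mC_l+\mF_l=c_l\mI+\mE_l$ and $kc_l+\Tr\mE_l=\|\mC_l^+\|_{(k)}$. Apply Lemma~\ref{lem:path} to $\vtheta$ with direction $\mF$, and let $\vtheta'$ be the point at $s=1$. Its imbalances are $c_l\mI+\mE_l$, and its error satisfies $\mR'\succeq\mR$. Apply the lemma again to $\vtheta'$ with direction $\mE$, and let $\vtheta''$ be the point at $s=-1$. Its imbalances are $c_l\mI$, and $\mN=\mR'-\mR''$ satisfies $\mN\succeq0$ and $\Tr\mN\le\sum_l\Tr\mE_l$. By Lemma~\ref{lem:scalar},
\[
\mR\preceq\mR''+\mN\preceq\Big(\sum_lc_l\Big)\mI+\mN .
\]
Now \eqref{eq:weyl} gives $\|\mR^+\|_{(k)}\le\sum_l(kc_l+\Tr\mE_l)$, which is \eqref{eq:plus}.

\emph{The negative part.} This time let
\[
c_l=\mu_k(\mC_l^-)\ge0,\qquad\mE_l=(\mC_l+c_l\mI)^-,\qquad\mF_l=(\mC_l+c_l\mI)^+ .
\]
Then $\mC_l-\mF_l=-c_l\mI-\mE_l$ and $kc_l+\Tr\mE_l=\|\mC_l^-\|_{(k)}$. Follow the curve from $\vtheta$ with direction $\mF$ to $s=-1$. The resulting $\vtheta'$ has imbalances $-c_l\mI-\mE_l$, and $\mR'\preceq\mR$. Then follow the curve from $\vtheta'$ with direction $\mE$ to $s=1$, reaching $\vtheta''$ with imbalances $-c_l\mI$. For $0\le s\le1$, the imbalances on this second curve are $-c_l\mI-(1-s)\mE_l\preceq0$. So $\mN=\mR''-\mR'$ satisfies $\mN\succeq0$ and $\Tr\mN\le\sum_l\omega_l\Tr\mE_l$. By Lemma~\ref{lem:scalar},
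\[
-\mR\preceq-\mR''+\mN\preceq\Big(\sum_l\omega_lc_l\Big)\mI+\mN .
\]
Now \eqref{eq:weyl} gives $\|\mR^-\|_{(k)}\le\sum_l\omega_l(kc_l+\Tr\mE_l)$, which is \eqref{eq:minus}.

\emph{General norms.} Choose $i+j=k$ attaining the maximum in \eqref{eq:split} for $\mR$. By \eqref{eq:plus}, \eqref{eq:minus} and \eqref{eq:split},
\[
\|\mR\|_{(k)}\le\sum_l\big(\|\mC_l^+\|_{(i)}+\|\mC_l^-\|_{(j)}\big)\le\sum_l\|\mC_l\|_{(k)}=\|\mY\|_{(k)},
\]
where $\mY=\sum_l\diag(\sigma_1(\mC_l),\dots,\sigma_n(\mC_l))$. This holds for every $k$. Fan's theorem and the triangle inequality give $\ui{\mR}\le\ui{\mY}\le\sum_l\ui{\mC_l}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Write $\mC_l=\mU_l\diag(c_{l,1},\dots,c_{l,n})\mU_l^\top$ with $\mU_l$ orthogonal and $c_{l,i}=\mu_i(\mC_l)$, and set $\mU_0=\mU_L=\mI$. For $m>0$ and $1\le l\le L$, define the nonnegative numbers
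\[
g_{l,i}=\sum_{j=l}^{L-1}c_{j,i}\quad(i\le q),\qquad g_{l,i}=m+\sum_{j=1}^{l-1}|c_{j,i}|\quad(i>q),
\]
and let $\mW_l=\mU_l\diag(\sqrt{g_{l,1}},\dots,\sqrt{g_{l,n}})\,\mU_{l-1}^\top$. Since $g_{l,i}-g_{l+1,i}=c_{l,i}$, this network has the prescribed imbalances. Its error $\mR$ is diagonal, with entries $g_{1,i}-\prod_{l=1}^Lg_{l,i}^{1/L}$.

For $i\le q$ we have $g_{L,i}=0$, so the entry is $\sum_lc_{l,i}\ge0$. For $i>q$ the entry is nonpositive, and as $m\to\infty$ it tends to
\[
-\frac1L\sum_{l=1}^L\sum_{j<l}|c_{j,i}|=-\sum_{l=1}^{L-1}\omega_l|c_{l,i}| .
\]
The eigenvalues of all the $\mC_l$ are ordered in the same way. Summing the first $\min(k,q)$ entries gives equality in \eqref{eq:plus}. Summing the last $\min(k,n-q)$ entries gives equality in \eqref{eq:minus} in the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\begin{proof}
Fix $l$, and write $\mC_t=\mC_{l,t}$ and $\mT_t=\mQ_l(\vs_t,\vs_t)$, with $\mC_{-1}=\mC_0$ and $\mT_{-1}=0$. By bilinearity,
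\[
\mC_{t+1}-\mC_t=2\mQ_l(\vtheta_t,\vs_t)+\mT_t,\qquad
\mC_t-\mC_{t-1}=2\mQ_l(\vtheta_t,\vs_{t-1})-\mT_{t-1}.
\]
By \eqref{eq:sgd} and \eqref{eq:Q}, $\mQ_l(\vtheta_t,\vs_t)=\beta\mQ_l(\vtheta_t,\vs_{t-1})-\eta\lambda\mC_t$. Together these give
\begin{equation}\label{eq:rec}
\mC_{t+1}=(1+\beta-2\eta\lambda)\mC_t-\beta\mC_{t-1}+\mT_t+\beta\mT_{t-1}.
\end{equation}

The characteristic polynomial $\chi(z)=(z-1)(z-\beta)+2\eta\lambda z$ is nonnegative at $\beta$ and at $1$. At the points $\beta+\frac{1-\beta}4$ and $1-\frac{1-\beta}4$, it is at most $(-\frac3{16}+\frac16)(1-\beta)^2<0$. Its roots therefore satisfy
\[
\beta\le r_-<r_+\le1,\qquad r_+-r_-\ge\frac{1-\beta}2,\qquad1-r_+\le\frac{1-\beta}4 .
\]
Since $(1-r_+)(1-r_-)=\chi(1)=2\eta\lambda$ and $1-r_-\le1-\beta$, we also have $r_+\le1-\gamma$.

Let $u_t$ and $v_t$ solve the homogeneous scalar recursion with $(u_{-1},u_0)=(0,1)$ and $(v_{-1},v_0)=(1,1)$. For $t\ge0$,
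\[
u_t=\frac{r_+^{t+1}-r_-^{t+1}}{r_+-r_-},\qquad
v_t=\frac{(1-r_-)r_+^{t+1}-(1-r_+)r_-^{t+1}}{r_+-r_-}.
\]
Hence $0\le u_t\le\frac2{1-\beta}r_+^{t+1}$ and $0\le v_t\le\frac32r_+^t$. The solution of \eqref{eq:rec} is
\[
\mC_t=v_t\mC_0+\sum_{j=0}^{t-1}(u_{t-1-j}+\beta u_{t-2-j})\,\mT_j .
\]
As $\beta\le r_+$, the coefficient of $\mT_j$ lies between $0$ and $\frac4{1-\beta}r_+^{t-j}$. Take norms and sum over $l$, using $\sum_l\ui{\mQ_l(\vs_j,\vs_j)}\le2\|\vs_j\|^2$ from \eqref{eq:Q}. Then \eqref{eq:main} gives \eqref{eq:sgdbound}.

If $\lambda>0$, then $0<\gamma<1$, and the right side of \eqref{eq:sgdbound} tends to zero whenever $\vs_t\to0$. Finally, $\vs_j=-\eta\sum_{i\le j}\beta^{j-i}(\vg_i+\lambda\vtheta_i)$, so Minkowski's inequality gives $\E\|\vs_j\|^2\le\eta^2\nu^2/(1-\beta)^2$. Inserting this in \eqref{eq:sgdbound}, with $\sum_{j<t}(1-\gamma)^{t-j}\le1/\gamma$, yields \eqref{eq:sgdmean}.
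\end{proof}

\end{document}
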